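# Non-parametric Formal Verification and Synthesis of Unknown Stochastic Systems: Sharp Finite-Sample Guarantees and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal guarantees for an unknown stochastic system must be paid for with data. For a bounded-until specification with horizon $T$, Zhang and Soudjani gave an asymptotic error bound of order at best $Tn^{-1/(3+d)}$, where $n$ is the number of sampled transitions and $d$ is the state dimension. We replace it by finite-sample bounds and prove matching lower bounds. We assume only that the transition density is bounded and has smoothness $s$ in the current state. Put $M_s=T^{1+d/s}\varepsilon^{-2-d/s}$. For all $s$ and $d$, synthesis to accuracy $\varepsilon$ takes $M_s+\varepsilon^{-2-d/s}\log(1/\varepsilon)$ samples, up to constants. If $s\le2$ or $d\le2$, verification of a given policy takes $\varepsilon^{-2-d/s}+T\varepsilon^{-2}+\sqrt{M_s}$ samples, up to logarithms. In this range, when $s<d$ and the horizon is long, verification therefore costs the square root of synthesis. No mixing condition is used.

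## 1 Introduction

A safety-critical system is often available only through samples of its transitions. One then wants to compute the probability that it satisfies a temporal specification, or to find a policy that maximizes this probability. In both tasks it matters how the required data grow with the accuracy and with the horizon.

Zhang and Soudjani [1] estimate the transition density by kernel smoothing and build an interval Markov decision process (IMDP) from the estimate. Their main result [1, Theorem 4.3] bounds the error in the satisfaction probability, asymptotically, by

$$T\delta B_L\mathcal L+Tn_Q\bar\epsilon_p^*.$$

The first term is the discretization error at mesh $\delta$. In the second, $n_Q$ is the number of abstract states and $\bar\epsilon_p^*$ has the stated rate $n^{-1/(3+d)}$. Even without the first term and the factor $n_Q$, the bound is of order $Tn^{-1/(3+d)}$.

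This paper determines the optimal dependence on accuracy and horizon jointly. Let $n_{\rm syn}$ and $n_{\rm ver}$ be the minimax sample sizes for synthesis and verification, with error $\varepsilon$ uniformly over initial states. Write

$$M_s=T^{1+d/s}\varepsilon^{-2-d/s}.$$

For every smoothness $s>0$ and every dimension, we prove

$$n_{\rm syn}=\Theta\big(M_s+\varepsilon^{-2-d/s}\log(1/\varepsilon)\big).\tag{1.1}$$

If $s\le2$ or $d\le2$, we prove, up to logarithmic factors,

$$n_{\rm ver}=\widetilde\Theta\big(\varepsilon^{-2-d/s}+T\varepsilon^{-2}+\sqrt{M_s}\big).\tag{1.2}$$

The assumptions of [1] imply ours with $s=3$. So (1.1) improves the bound of [1] to the optimal order

$$T^{\frac{3+d}{6+d}}n^{-\frac3{6+d}}+(\log n/n)^{\frac3{6+d}}.$$

The first term of (1.2) is the cost of one regression, and the second is the cost of simulating $\varepsilon^{-2}$ trajectories. The third term shows that these two costs do not simply add. When $s<d$, horizon and dimension interact, and the horizon exponent rises from $1$ to $(s+d)/(2s)$. Attaining this term is the main technical work of the paper. When $s>2$ and $d\ge3$, our upper bound contains $\sqrt{M_2}$ and our lower bound contains $\sqrt{M_s}$. We do not close that gap.

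**Organization.** Section 2 sets up the problem. Section 3 proves the estimation results. Section 4 turns them into algorithms with closeness guarantees. Section 5 proves the lower bounds on explicit systems, and Section 6 concludes. Standard facts and one supplementary lower bound are proved in the appendices.

**Related Work.** The framework of [1] extends [2]. More recently, Gracia and Lahijanian [3] obtained finite-sample soundness and asymptotic optimality for set-valued abstractions, using repeated simulator calls at chosen states.

For a fixed horizon, the exponent $2+d/s$ is Stone's regression exponent [4], and its appearance in Markov decision processes is known. Maran et al. [5] attain it with a simulator, under a weaker smoothness condition and with a constant exponential in the horizon. Chen and Qi [6] attain it for policy evaluation at a fixed discount factor. Horizon dependence is studied for kernel temporal-difference methods in [7], and for online learning of Lipschitz models in [8].

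Sharp horizon dependence in finite models rests on the total-variance argument [9, 10], which we also use. It has been extended to likelihood estimation over a class of transition models [11]. For discounted problems with a general class of value functions, Xi and Xie [12] show that i.i.d. data force quadratic dependence on the effective horizon, whereas a simulator permits linear dependence. Our synthesis procedure uses i.i.d. data, yet its cost per unit of metric entropy is linear in $T$, because its function class also approximates conditional second moments. We know of no earlier result giving (1.1) or (1.2).

Several of our tools are adapted from other settings. Bias correction with very fine projection kernels, and lower bounds with correlated random signs, come from the estimation of bilinear functionals [13, 14]. The split into coarse and fine components follows aggregation methods [15] and the Mori–Zwanzig projection [16]. The special role of smoothness at most two for nonnegative functions appears in [17]. We also use a minimum-distance estimator in the style of Yatracos [18] and a form of multivariate median-of-means [19].

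## 2 Preliminaries and Problem Statement

Consider a system $x(k+1)=f(x(k),a(k),w(k))$ on $\mathbb R^d$, with a finite action set $U$ and i.i.d. noise. Both $f$ and the noise law are unknown. The region of interest is $D=[0,1]^d$, which the system may leave. Functions on $D$ are extended by zero outside $D$.

Let $\mathcal Z=D\times U$, and let $\nu$ be the uniform probability on $\mathcal Z$. Integrals, inner products and $L^p$ norms on $\mathcal Z$ refer to $\nu$. Given $z=(x,a)$, the law of the next state restricted to $D$ has a density $p(y\mid z)$. Write

$$Pv(z)=\int_Dv(y)p(y\mid z)\,dy,\qquad \sigma_v^2=P(v^2)-(Pv)^2.$$

The data are $n$ independent pairs $(Z_i,Y_i)$, where $Z_i\sim\nu$ and $Y_i$ is a successor of $Z_i$. Up to a factor depending on $|U|$, this is the sampling scheme of [1].

**Running Example.** The bistable switch studied in [1] has $d=2$ and the form $x^+=f_r(x)+a+w$, with smooth $f_r$ and Gaussian or Cauchy noise.

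### 2.1 Non-parametric Estimation of Conditional Means

For a dyadic $h\le1$, an *$h$-cell* is a cube of the grid of mesh $h$, paired with one action. Let $\operatorname{Av}_h$ denote averaging over $h$-cells. Fix $s>0$. Let $\Pi_h$ be the orthogonal projection onto functions that are, on each $h$-cell, polynomials of degree at most $\lceil s\rceil-1$ in each variable. Let $K_h$ be its kernel.

On a cell $I$, let $1,e_1,e_2,\dots$ be an orthonormal basis of these polynomials for the uniform law on $I$. Let $\mu_I$ and $\sigma_I^2$ be the mean and variance of $v(Y)$ given $Z\in I$. From the samples with $Z_i\in I$, form the empirical versions $\hat\mu_I$ and $\hat\sigma_I^2$, and set

$$\hat Pv=\hat\mu_I+\sum_{j\ge1}e_j\,\widehat{\operatorname{Cov}}_I\big(e_j(Z),v(Y)\big)\quad\text{on }I.\tag{2.1}$$

On an empty cell all estimates are zero. The map $v\mapsto\hat Pv$ is linear.

### 2.2 Specifications and Policies

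We consider the path formula $A\,\mathcal U^{\le T}G$, for arbitrary disjoint Borel sets $A,G\subseteq D$. A Markov policy $\pi$ uses the Borel map $\pi_t:D\to U$ when $t$ steps remain. Put

$$W_tq(y)=1_A(y)\,q(y,\pi_t(y))\quad(1\le t\le T),$$

and $W_t=0$ for all other integers $t$. The satisfaction probability is $V_T^\pi$, where

$$V_0^\pi=1_G,\qquad Q_t^\pi=PV_{t-1}^\pi,\qquad V_t^\pi=1_G+W_tQ_t^\pi.$$

The optimal values $V_t^*,Q_t^*$ obey the same recursion with a maximum over actions. We write $\mathcal P_t=PW_{t-1}$, and $\mathcal P_t^*$ for its adjoint.

### 2.3 Problem Formulation

> **Main Problem.**
>
> *Synthesis:* return $\hat V$ and $\hat\pi$ with $\|\hat V-V_T^*\|_\infty\le\varepsilon$ and $\|V_T^{\hat\pi}-V_T^*\|_\infty\le\varepsilon$.
>
> *Verification:* given $\pi$, return $\hat V$ with $\|\hat V-V_T^\pi\|_\infty\le\varepsilon$.
>
> Find the least sample sizes $n_{\rm syn}$ and $n_{\rm ver}$ such that, for every specification and given policy, some procedure succeeds with probability at least $3/4$ on all systems satisfying Assumption 1 below.

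## 3 Main Results

This section proves two one-step bounds in which the error is controlled by the conditional variance. It then shows how to estimate the future effect of the error that remains.

### 3.1 Preparation of the Main Results

Put $k=\lceil s\rceil-1$. Let $[g]_s$ be the least constant such that, for each action and along each axis-parallel segment of $D$, the $k$th derivative of $g$ is $(s-k)$-Hölder with that constant. Put $\|g\|_{(s)}=\|g\|_\infty+[g]_s$. By one-dimensional interpolation, this norm also controls the lower derivatives along such segments.

**Assumption 1.** For all $y\in D$, we have $p(y\mid\cdot)\le C_f$ and $[p(y\mid\cdot)]_s\le L$. The numbers $s,C_f,L$ are known.

Parts (a) and (d) of [1, Assumption 1] give this with $s=3$. We need no smoothness in $y$. Throughout, $C$ and $c$ are positive constants depending only on $d,s,|U|,C_f,L$. The assumption implies

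$$\|Pv\|_{(s)}\le C\int_D|v|.\tag{3.1}$$

In particular, each $\mathcal P_t$ has a nonnegative kernel bounded by $C$.

**Lemma 3.1.**

1. We have $|K_h|\le Ch^{-d}$, and $K_h$ vanishes between different cells. Hence $|\Pi_hg|\le C\operatorname{Av}_h|g|$ and $(\Pi_hg)^2\le C\operatorname{Av}_h(g^2)$.
2. We have $\|g-\Pi_hg\|_\infty\le Ch^s\|g\|_{(s)}$.
3. For $0<b\le1$ there is a set $\mathcal F\ni0$ of $[0,1]$-valued functions, not depending on the system, with $\log|\mathcal F|\le Cb^{-d/s}$. Every $Pv$ with $0\le v\le1$ is within $b$ of a member of $\mathcal F$ in supremum norm.

**Lemma 3.2.** Compute (2.1) from $m$ samples at mesh $h$. Suppose $\Lambda\ge1$ and $\Lambda/(mh^d)\le\gamma\le c$. Fix $v$ with $\|v\|_\infty\le1$. With probability at least $1-Ch^{-d}e^{-\Lambda}$, on every cell $I$,

$$|\hat Pv-Pv|\le C(\sigma_I\sqrt\gamma+\gamma+h^s),\qquad |\hat\sigma_I^2-\sigma_I^2|\le\tfrac12\sigma_I^2+C\gamma.$$

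These two lemmas are standard and are proved in Appendix A.

Put $\alpha=\min(s,2)$. Let $\kappa_h$ equal $h^{\min(s,1)}$ on cells touching $\partial D$, and $h^\alpha$ elsewhere. The boundary cells have measure at most $2dh$, so

$$\kappa_h\ge h^\alpha,\qquad\int\kappa_h\le Ch^\alpha.$$

**Lemma 3.3.** If $g\ge0$ and $z,z'$ lie in the same $h$-cell, then

$$g(z')\le2^dg(z)+C\|g\|_{(s)}\kappa_h(z).$$

Consequently, on every $h$-cell $I$,

$$\operatorname{Av}_h\sigma_v^2\le\sigma_I^2\le2^d\sigma_v^2+C\|v\|_\infty^2\kappa_h.\tag{3.2}$$

*Proof.* If $s\le1$, or if the cell touches the boundary, bound the oscillation of $g$ on the cell. Otherwise, take points $x$ and $x+u$ of the cell that differ in one coordinate. Then $x-u\in D$, and

$$g(x+u)\le g(x+u)+g(x-u)\le2g(x)+C\|g\|_{(s)}h^\alpha.$$

Change the coordinates one at a time to obtain the first claim.

The first inequality in (3.2) is the law of total variance. For the second, fix $z\in I$ and put $\mu=Pv(z)$. Apply the first claim to

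$$g=P(v^2-2\mu v)+\mu^2=\mathbb E[(v(Y)-\mu)^2\mid Z=\cdot\,].$$

Its average over $I$ is at least $\sigma_I^2$, and $g(z)=\sigma_v^2(z)$. ∎

### 3.2 Variance-Dependent Bounds for One Step

Let $\eta>0$ be an internal accuracy, always below a sufficiently small constant. We begin with the estimator used for synthesis.

Take $b=\eta/T$ and the set $\mathcal F$ of Lemma 3.1. Let

$$\mathcal V=\{1_G+1_A\max_aq(\cdot,a):q\in\mathcal F\}.$$

Let $\mathcal O$ consist of the sets

$$\{\varsigma(q_1-q)-3\eta(q_2-2qq_1+q^2)>0\},\qquad q,q_1,q_2\in\mathcal F,\quad\varsigma=\pm1.$$

For $v\in\mathcal V$, write $\delta_i=v(Y_i)-q(Z_i)$ and choose

$$\hat q[v]\in\arg\min_{q\in\mathcal F}\ \max_{O\in\mathcal O,\ \varsigma=\pm1}\ \frac1m\sum_{i=1}^m1_O(Z_i)(\varsigma\delta_i-2\eta\delta_i^2).\tag{3.3}$$

**Lemma 3.4.** Suppose $m\ge CT\eta^{-2}\big((T/\eta)^{d/s}+\log(1/\beta)\big)$. With probability at least $1-\beta$, all $v\in\mathcal V$ satisfy

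$$\int\big(|Pv-\hat q[v]|-6\eta\sigma_v^2\big)_+\le28b.$$

*Proof.* A summand in (3.3) is bounded by $2$ and has second moment at most $4\,\mathbb E[1_O\delta^2]$. There are at most $4|\mathcal F|^5$ choices of $(v,q,O,\varsigma)$. By Bernstein's inequality, with probability at least $1-\beta$, each empirical mean differs from its expectation by at most

$$\eta\,\mathbb E[1_O\delta^2]+\frac{C\log(8|\mathcal F|^5/\beta)}{m\eta}\le\eta\,\mathbb E[1_O\delta^2]+b.$$

Choose $q_1,q_2\in\mathcal F$ within $b$ of $Pv$ and $P(v^2)$. The objective (3.3) is at most $2b$ at $q_1$, and hence also at $\hat q=\hat q[v]$. Put $e=Pv-\hat q$ and $\Gamma_\varsigma=\varsigma e-3\eta(\sigma_v^2+e^2)$. It follows that $\int_O\Gamma_\varsigma\le3b$ for every $O\in\mathcal O$.

The function defining the set indexed by $(\hat q,q_1,q_2,\varsigma)$ is uniformly within $2b$ of $\Gamma_\varsigma$. Using that set gives $\int(\Gamma_\varsigma)_+\le7b$. Finally, $3\eta e^2\le|e|/2$, so $|e|-6\eta\sigma_v^2\le2\max_\varsigma\Gamma_\varsigma$. ∎

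Verification must work with far fewer samples, so its one-step estimate will be coarser. We now fix its parameters. Define

$$m_0=\sqrt{T^{1+d/\alpha}\eta^{-2-d/\alpha}},\qquad\omega=m_0^{-\alpha/(\alpha+d)},\qquad\tau=\min\{1,(T\omega)^{-1}\}.$$

Since $\eta\le\omega\sqrt T\le\sqrt\eta$, we have

$$\omega\le\sqrt\eta,\qquad\omega\tau\le T^{-1},\qquad\eta/T\le\eta\tau\le T^{-1/2}.\tag{3.4}$$

Let $h_1,h_2,h_*$ be the largest dyadic numbers satisfying

$$h_*^\alpha\le\eta/T,\qquad h_2^\alpha\le\omega,\qquad\begin{cases}h_1^\alpha\le\eta\tau&\text{if }\tau<1,\\ h_1^s\le\eta&\text{if }\tau=1.\end{cases}$$

Then $h_*\le h_1$. For a parameter $\Lambda\ge1$, a *batch* consists of

$$m=\big\lceil2^d\Lambda\,(\eta^{-2-d/s}+T\eta^{-2}+m_0)\big\rceil$$

samples. Put $\vartheta=1+(mh_*^d)^{-1}$. Substitution gives

$$\frac\Lambda{mh_1^d}\le\eta^2\tau,\qquad\frac1{mh_2^d}\le\omega,\qquad\frac\vartheta m\le\frac{2\eta^2}T.\tag{3.5}$$

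When $\tau<1$, the first inequality uses the identity $m_0\eta^{2+d/\alpha}\tau^{1+d/\alpha}=1$. Note that $\vartheta$ may be large, in which case most $h_*$-cells contain no sample.

We also use a coarse projection $\Pi=\Pi_{h_0}$, and write $\Pi^\perp=\mathrm{Id}-\Pi$. By (3.1) and Lemma 3.1, a constant mesh $h_0$ can be chosen so that $\|\Pi^\perp Pv\|_\infty\le(4|U|)^{-1}\int_D|v|$. For small $\eta$, the other three meshes are finer than $h_0$. The same two results and duality give

$$\|\Pi^\perp\mathcal P_tq\|_\infty,\ \|\mathcal P_t^*\Pi^\perp q\|_\infty\le\tfrac14\|q\|_1,\qquad\|\mathcal P_t^*(\mathrm{Id}-\Pi_{h_2})q\|_\infty\le C\omega\|q\|_1.\tag{3.6}$$

Put $C_\Pi=1+\|\Pi\|_{\infty\to\infty}$ and $C_0=2C_\Pi+2$.

Given $v$ and one batch, the *pilot estimate* is $\tilde q=\hat Pv$ at mesh $h_1$. If $\tau<1$, its *low-variance set* $B$ is the union of the $h_1$-cells on which $\hat\sigma_I^2\le\kappa_{h_1}/\eta$. If $\tau=1$, we take $B=\mathcal Z$.

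**Lemma 3.5.** Fix $v$ with $\|v\|_\infty\le C_0$, and put $e=Pv-\tilde q$. With probability at least $1-Ch_1^{-d}e^{-\Lambda}$,

$$\|e\|_\infty\le C\eta\|v\|_\infty,\qquad|e|\le C\eta\sigma_v^2\ \text{ off }B,\qquad\|1_Be\|_2\le C\eta\tau,\qquad\int_B\sigma_v^2\le C\tau.\tag{3.7}$$

*Proof.* Rescale $v$ and apply Lemma 3.2 with $\gamma=\eta^2\tau$. This gives

$$|e|\le C\big(\eta\sqrt\tau\,\sigma_I+\eta\tau\|v\|_\infty\big).\tag{3.8}$$

The first claim follows, and so do all the others if $\tau=1$.

Let $\tau<1$ and $\kappa=\kappa_{h_1}$. Then $\kappa\ge\eta\tau/4$ and $\int\kappa\le C\eta\tau$. On $B$, Lemma 3.2 gives $\sigma_I^2\le C\kappa/\eta$. Integrating this, and then the square of (3.8), proves the last two claims.

Off $B$, Lemma 3.2 gives $\sigma_I^2\ge\kappa/(2\eta)\ge\tau/8$. So (3.8) gives $|e|\le C\eta\sigma_I^2$. Moreover, (3.2) gives $\sigma_I^2\le2^d\sigma_v^2+C\eta\sigma_I^2$. Absorbing the last term proves the second claim. ∎

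### 3.3 Estimation of the Propagated Residual

Off $B$, the pilot error is proportional to the variance, and it will sum to $O(\eta)$ along a trajectory. On $B$ it must be corrected. Restricting the correction to $B$ keeps the noise from the finest grid small.

Fix a time $t$ and a triple $(v,\tilde q,B)$ as above that satisfies (3.7). Let $\ell=\lceil\log_2(T/\eta)\rceil$. Define

$$r_0=1_B(Pv-\tilde q),\qquad r_k=\mathcal P_{t+k}\Pi^\perp r_{k-1},\qquad H=(\Pi r_0,\dots,\Pi r_\ell).\tag{3.9}$$

The vector $H$ lies in a space of dimension $J\le C\ell$. To estimate it, use a separate batch for each of $u_0,\dots,u_\ell$:

$$u_0=\frac1m\sum_iK_{h_*}(\cdot,Z_i)\,1_B(Z_i)\big(v(Y_i)-\tilde q(Z_i)\big),$$

$$u_k=\frac1m\sum_iK_{h_2}(\cdot,Z_i)\,(W_{t+k-1}\Pi^\perp u_{k-1})(Y_i).$$

Put $\tilde H=(\Pi u_0,\dots,\Pi u_\ell)$.

By the centerpoint theorem [20], every finite multiset in $\mathbb R^J$ admits a point such that each closed half-space containing the point contains at least a fraction $1/(J+1)$ of the multiset. Let $\hat H$ be such a point for $n_c=\lceil2(J+1)^2\Lambda\rceil$ independent copies of $\tilde H$.

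For test functions $\phi=(\phi_0,\dots,\phi_\ell)$, define

$$\lambda_\ell=\Pi\phi_\ell,\qquad\lambda_k=\Pi\phi_k+\Pi^\perp\mathcal P_{t+k+1}^*\lambda_{k+1},\tag{3.10}$$

$$\Psi(\phi)=\int\lambda_0^2\sigma_v^2+\int\lambda_1^2\,\mathcal P_{t+1}\sigma_v^2+\frac1T.$$

**Theorem 3.6.** With probability at least $1-e^{-\Lambda}$, simultaneously for all $\phi$ with $\max_k\|\phi_k\|_\infty\le1$,

$$\Big|\sum_{k=0}^\ell\langle\phi_k,\hat H_k-H_k\rangle\Big|\le C\ell\eta\sqrt{\Psi(\phi)/T}.$$

On this event, $\|\hat H_k-H_k\|_\infty\le C\ell\eta/\sqrt T$ for every $k$.

*Proof.* We first show that, for each such $\phi$,

$$\mathbb E\Big(\sum_k\langle\phi_k,\tilde H_k-H_k\rangle\Big)^2\le C\eta^2\Psi(\phi)/T.\tag{3.11}$$

*Decomposition.* Define $\bar\lambda_k$ by (3.10) with $\mathcal P_{t+k+1}^*\Pi_{h_2}$ in place of $\mathcal P_{t+k+1}^*$. By (3.6), the numbers $a_k=\|\mathcal P_{t+k}^*\lambda_k\|_\infty$ satisfy $a_\ell\le C$ and $a_k\le C+a_{k+1}/4$. Hence $\|\lambda_k\|_\infty\le C$.

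Also $\bar\lambda_k-\lambda_k=\Pi^\perp g_k$, where $g_\ell=0$ and

$$g_k=\mathcal P_{t+k+1}^*\Pi^\perp g_{k+1}-\mathcal P_{t+k+1}^*(\mathrm{Id}-\Pi_{h_2})\bar\lambda_{k+1}.$$

So $\|g_k\|_\infty\le(\frac14+C\omega)\|g_{k+1}\|_\infty+C\omega$, and therefore

$$\|\bar\lambda_k-\lambda_k\|_\infty\le C\omega.\tag{3.12}$$

Put $\xi_0=u_0-\Pi_{h_*}r_0$ and $\xi_k=u_k-\Pi_{h_2}\mathcal P_{t+k}\Pi^\perp u_{k-1}$. These are martingale differences. Backward substitution gives

$$\sum_k\langle\phi_k,\tilde H_k-H_k\rangle=\langle\bar\lambda_0,\Pi_{h_*}r_0-r_0\rangle+\langle\bar\lambda_0-\lambda_0,r_0\rangle+\sum_k\langle\bar\lambda_k,\xi_k\rangle.$$

*Bias.* Since $h_*\le h_1$, the projection $\Pi_{h_*}$ fixes $\tilde q$ and commutes with multiplication by $1_B$. The first term is therefore at most $Ch_*^s\le C\eta/T$ in absolute value. The second is at most $C\omega\eta\tau\le C\eta/T$.

*The term $k=0$.* Put $w=1_B\sigma_v^2+r_0^2$ and $\bar w=\operatorname{Av}_{h_*}w$. By (3.2), (3.4) and (3.7),

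$$\|\bar w\|_1\le C\tau,\qquad\int(\bar w-2^d\sigma_v^2)_+\le C/T.\tag{3.13}$$

Lemma 3.1 and (3.12) now give

$$\mathbb E\langle\bar\lambda_0,\xi_0\rangle^2\le\frac1m\int(\Pi_{h_*}\bar\lambda_0)^2w\le\frac Cm\int\bar\lambda_0^2\bar w\le\frac Cm\Big(\int\lambda_0^2\sigma_v^2+\frac1T+\omega^2\tau\Big)\le\frac{C\Psi}m.$$

We need two more bounds on $u_0$. Lemma 3.1 gives the pointwise bound $\mathbb Eu_0^2\le C\vartheta\bar w$. For any bounded deterministic $g$,

$$\mathbb E\langle g,u_0\rangle^2\le C\|g\|_\infty^2\big(\|r_0\|_2^2+\tau/m\big)\le C\|g\|_\infty^2/T.$$

The operators $\Pi$ and $\mathcal P_{t+1}\Pi^\perp$ have bounded kernels. Hence, pointwise,

$$\mathbb E(\Pi^\perp u_0)^2\le C\vartheta\bar w+C/T,\qquad\mathbb E(\mathcal P_{t+1}\Pi^\perp u_0)^2\le C/T.\tag{3.14}$$

*The term $k=1$.* Conditioning on $u_0$ gives

$$\mathbb E\langle\bar\lambda_1,\xi_1\rangle^2\le\frac1m\int(\Pi_{h_2}\bar\lambda_1)^2\,\mathcal P_{t+1}\mathbb E(\Pi^\perp u_0)^2\le\frac{C\vartheta}m\Big(\int\bar\lambda_1^2\operatorname{Av}_{h_2}\mathcal P_{t+1}\bar w+\frac1T\Big).$$

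The function $\mathcal P_{t+1}\bar w$ is nonnegative, and $\|\mathcal P_{t+1}\bar w\|_{(s)}\le C\tau$ by (3.1). Lemma 3.3, (3.12) and (3.13) bound the last integral by

$$C\int\lambda_1^2\,\mathcal P_{t+1}\bar w+C\omega\tau\le C\int\lambda_1^2\,\mathcal P_{t+1}\sigma_v^2+C/T.$$

So this term contributes at most $C\vartheta\Psi/m$.

*The terms $k\ge2$.* For $k\ge1$, Lemma 3.1 and (3.5) give $\mathbb E\|\xi_k\|_2^2\le C\omega\,\mathbb E\|\Pi^\perp u_{k-1}\|_2^2$. With (3.14), this yields

$$\mathbb E\|u_1\|_2^2\le C/T+C\omega\vartheta\tau\le C\vartheta/T.$$

The projections $\Pi^\perp$ and $\Pi_{h_2}$ commute, so (3.6) gives

$$\mathbb E\|\Pi^\perp u_k\|_2^2\le\big(\tfrac1{16}+C\omega\big)\mathbb E\|\Pi^\perp u_{k-1}\|_2^2\le\tfrac12\,\mathbb E\|\Pi^\perp u_{k-1}\|_2^2.$$

Therefore

$$\sum_{k\ge2}\mathbb E\langle\bar\lambda_k,\xi_k\rangle^2\le\frac Cm\sum_{k\ge2}\mathbb E\|\Pi^\perp u_{k-1}\|_2^2\le\frac{C\vartheta}{mT}.$$

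The martingale terms are orthogonal, and $\vartheta/m\le2\eta^2/T$. This proves (3.11).

*Uniformity in $\phi$.* Let $\Sigma$ be the second-moment matrix of $\tilde H-H$. Consider the closed convex set

$$\mathcal K=\{x:\langle a,x-H\rangle^2\le2J(J+1)\,a^\top\Sigma a\ \text{ for all }a\}.$$

Apply Markov's inequality to the squared Mahalanobis norm on the range of $\Sigma$, whose mean is at most $J$. This gives $\Pr(\tilde H\notin\mathcal K)\le1/(2J+2)$. By Hoeffding's inequality, with probability at least $1-e^{-\Lambda}$, fewer than a fraction $1/(J+1)$ of the copies lie outside $\mathcal K$.

On this event $\hat H\in\mathcal K$, since otherwise a separating half-space would contradict the centerpoint property. Together with (3.11), this proves the first claim. The second follows from $\Psi\le C$ and equivalence of norms on the range of $\Pi$. ∎

## 4 Closeness Guarantees for Synthesis and Verification

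Throughout this section, $T\ge1$ and $\varepsilon,\beta\in(0,1/2]$.

### 4.1 Policy Synthesis

**Algorithm 1.**

1. Split the data into two halves, and put $\hat v_0=1_G$.
2. For $1\le t<T$, compute $\hat q_t=\hat q[\hat v_{t-1}]$ by (3.3) from the first half.
3. For $t=T$, compute $\hat q_T=\hat P\hat v_{T-1}$ from the second half, at a mesh with $h^s\asymp\eta$.
4. At each $t$, put $\hat v_t=1_G+1_A\max_a\hat q_t(\cdot,a)$, and let $\hat\pi_t$ attain the maximum. Return $\hat v_T$ and $\hat\pi$.

**Theorem 4.1.** Under Assumption 1, Algorithm 1 with $\eta=c\varepsilon$ solves the synthesis problem with probability at least $1-\beta$ whenever

$$n\ge C\Big(M_s+\varepsilon^{-2-d/s}\log\frac1{\varepsilon\beta}+T\varepsilon^{-2}\log\frac1\beta\Big).$$

*Proof.* For $1\le t<T$, put $g_t=(|P\hat v_{t-1}-\hat q_t|-6\eta\sigma_{\hat v_{t-1}}^2)_+$. By Lemmas 3.4 and 3.2, with probability at least $1-\beta$,

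$$\|g_t\|_1\le28\eta/T\quad(1\le t<T),\qquad\|\hat q_T-P\hat v_{T-1}\|_\infty\le C\eta.$$

The functions $F_\pm(x)=x\pm12\eta x^2$ are nondecreasing and $2$-Lipschitz on $[0,1]$. They satisfy $PF_\pm(v)=F_\pm(Pv)\pm12\eta\sigma_v^2$. Hence, for $1\le t<T$,

$$F_-(\hat q_t)\ge PF_-(\hat v_{t-1})-2g_t,\qquad F_+(\hat q_t)\le PF_+(\hat v_{t-1})+2g_t.\tag{4.1}$$

Put $C_1=56C_f|U|$. We claim that, for $0\le t<T$,

$$PF_-(\hat v_t)\ge F_-(1)Q_{t+1}^*-C_1t\eta/T,\qquad PF_+(\hat v_t)\le F_+(1)Q_{t+1}^{\hat\pi}+C_1t\eta/T.$$

At $t=0$ both are equalities. For the induction step, insert the bounds for $t-1$ into (4.1). Maximize over actions in the first inequality, and take the action $\hat\pi_t$ in the second. Then apply $P$. The new error is at most

$$2P\Big(\sum_ag_t(\cdot,a)\Big)\le2C_f|U|\,\|g_t\|_1\le C_1\eta/T.$$

This proves the claim.

At $t=T-1$, the claim gives $Q_T^*-C\eta\le\hat q_T\le Q_T^{\hat\pi}+C\eta$. Consequently,

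$$V_T^*-C\eta\le\hat v_T\le V_T^{\hat\pi}+C\eta\le V_T^*+C\eta.\qquad∎$$

### 4.2 Verification

The verification algorithm runs value iteration with the pilot estimate and feeds the estimated residuals back into later steps. The same batches are reused at all times. To justify this reuse, each iterate is made to depend on the past only through $\ell$ labels from a finite set.

Let $\mathcal C$ be an $\eta/T$-net, in supremum norm, of the ball $\{q\in\operatorname{range}\Pi:\|q\|_\infty\le C_\Pi\}$. Choose it inside the ball, with $\log|\mathcal C|\le C\ell$.

Reserve $\ell+1$ pilot batches, and let $\hat P_t$ use batch $t\bmod(\ell+1)$. Reserve another $n_c(\ell+1)$ batches for Theorem 3.6. Define

$$\Delta_t=\Pi^\perp\hat P_tW_{t-1},\qquad\Delta_{t,k}=\Delta_t\Delta_{t-1}\cdots\Delta_{t-k+1},\qquad\Delta_{t,0}=\mathrm{Id}.$$

**Algorithm 2.** Start with $\hat v_0=1_G$. All other quantities with time index at most zero vanish. For $t=1,\dots,T$:

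1. Compute $\tilde q_t=\hat P_t\hat v_{t-1}$ and its low-variance set $B_t$.
2. Compute $(\hat H_{t,0},\dots,\hat H_{t,\ell})$ as in Section 3.3, for time $t$ and the triple $(\hat v_{t-1},\tilde q_t,B_t)$.
3. Put $c_t^\circ=\Pi\tilde q_t+\sum_{k=0}^\ell\hat H_{t-k,k}$, and let $c_t$ be a nearest point of $\mathcal C$.
4. Put
$$g_t=c_t+\Pi^\perp\hat P_t1_G,\qquad\hat q_t=\sum_{k=0}^{\ell-1}\Delta_{t,k}g_{t-k},\qquad\hat v_t=1_G+W_t\hat q_t.$$

Return $\hat V=1_G+W_T\tilde q_T$.

**Theorem 4.2.** Let Assumption 1 hold, and let $\pi$ be any given Markov policy. Take $\eta=c\varepsilon/\log^2(eT/\varepsilon)$ and $\Lambda=C\ell^2+\log(1/\beta)$. With probability at least $1-\beta$, Algorithm 2 satisfies $\|\hat V-V_T^\pi\|_\infty\le\varepsilon$. It uses at most

$$C\log^C\!\Big(\frac{eT}{\varepsilon\beta}\Big)\Big(\varepsilon^{-2-d/s}+T\varepsilon^{-2}+\sqrt{M_{\min(s,2)}}\Big)$$

samples.

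*Proof.* The algorithm uses $(\ell+1)(n_c+1)m$ samples, which gives the stated count. By the choice of $c$, we can make $\ell^2\eta/\varepsilon$ smaller than any prescribed constant.

*Step 1: one event for all times.* Fix $t$, and replace $c_{t-1},\dots,c_{t-\ell}$ by deterministic elements of $\mathcal C$. In $\Delta_{u,k}g_{u-k}$ with $k\le\ell$, each pilot operator then acts on a function independent of its batch. For such a function $v$, the choice of $h_0$ and Lemma 3.5 give

$$\|\Pi^\perp\hat Pv\|_\infty\le(\tfrac14+C\eta)\|v\|_\infty\le\tfrac12\|v\|_\infty,$$

outside the exceptional event of that lemma. After at most $C\ell^2$ applications, we obtain

$$\|\hat v_{t-1}\|_\infty\le C_0,\qquad\|\Delta_{t,\ell}g_{t-\ell}\|_\infty\le C2^{-\ell}\le C\eta/T.\tag{4.2}$$

With the labels fixed, $\hat v_{t-1}$ depends only on the batches of $\hat P_{t-1},\dots,\hat P_{t-\ell}$. So Lemma 3.5 applies to $\hat P_t\hat v_{t-1}$. Conditional on all pilot batches, Theorem 3.6 applies as well.

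Take a union bound over times and labels. The failure probability is at most $CT|\mathcal C|^\ell\ell^2h_1^{-d}e^{-\Lambda}\le\beta$. Outside this event, (3.7), (4.2) and Theorem 3.6 hold for the labels actually selected. The rest of the proof is deterministic.

*Step 2: an approximate Bellman equation.* Let $r_{t,k}$ and $H_{t,k}$ be given by (3.9) at time $t$. Put $\sigma_t^2=\sigma_{\hat v_{t-1}}^2$, and define

$$E_t=\sum_{k=0}^\ell(\hat H_{t-k,k}-H_{t-k,k}),\qquad q_t^\sharp=\tilde q_t+\sum_{k=0}^\ell r_{t-k,k}+E_t,\qquad v_t^\sharp=1_G+W_tq_t^\sharp,$$

with $q_0^\sharp=0$ and $v_0^\sharp=1_G$. Theorem 3.6 gives $\|E_t\|_\infty\le C\ell^2\eta/\sqrt T\le T^{-1/2}$. By (3.6), both the $L^2$ norm and the supremum norm of $\Pi^\perp r_{t,k}$ shrink by a factor of at least $4$ when $k$ increases by one. Hence $\|q_t^\sharp\|_\infty\le C$. Also $\Pi q_t^\sharp=c_t^\circ$.

Line 4 of the algorithm gives $\Pi^\perp\tilde q_t=\hat q_t-c_t+\Delta_{t,\ell}g_{t-\ell}$. Therefore

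$$q_t^\sharp-\hat q_t=\sum_{k=0}^\ell\Pi^\perp r_{t-k,k}-\iota_t,\qquad\iota_t=c_t-c_t^\circ-\Delta_{t,\ell}g_{t-\ell}.\tag{4.3}$$

We prove by induction on $j=1,\dots,T$ that

$$\|q_j^\sharp-Q_j^\pi\|_1\le C\ell\eta,\qquad\|c_j^\circ\|_\infty\le C_\Pi.\tag{4.4}$$

Only the second assertion is used at earlier times, so the constants do not grow with $j$. For $t<j$, it gives $\|\iota_t\|_\infty\le C\eta/T$. Then (4.3) gives

$$\|q_t^\sharp-\hat q_t\|_2\le C\eta\tau\le CT^{-1/2}.\tag{4.5}$$

Apply $\mathcal P_t$ to (4.3) at time $t-1$, and use (3.9). For $1\le t\le j$, this yields

$$q_t^\sharp=Pv_{t-1}^\sharp+E_t+R_t,\tag{4.6}$$

where

$$R_t=\mathcal P_t\iota_{t-1}-r_{t-\ell-1,\ell+1}-1_{\mathcal Z\setminus B_t}(P\hat v_{t-1}-\tilde q_t),\qquad|R_t|\le C\eta(\sigma_t^2+T^{-1}).$$

By (4.5), $P[(v_{t-1}^\sharp-\hat v_{t-1})^2]\le C/T$. So each of $\sigma_t^2$ and $\sigma_{v_{t-1}^\sharp}^2$ is at most twice the other plus $C/T$.

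*Step 3: accumulated estimation error.* Let $\rho_j$ be the indicator of any Borel subset of $\mathcal Z$. Put $\rho_t=\mathcal P_{t+1}^*\rho_{t+1}$ for $t<j$, and $\rho_t=0$ for $t>j$. These are the densities of the process while it stays in $A$. Thus

$$0\le\rho_t\le C,\qquad\|\rho_t\|_1\le1,\qquad\sum_t\langle\rho_t,P1_G\rangle\le1.$$

Here and below, time sums run from $1$ to $j$. Define the total variance $S=\sum_t\langle\rho_t,\sigma_t^2\rangle$. We claim that both $\phi_t=\rho_t$ and $\phi_t=\rho_tq_t^\sharp$, extended by zero for $t>j$, satisfy

$$\Big|\sum_t\langle\phi_t,E_t+R_t\rangle\Big|\le C\ell\eta(S+1).\tag{4.7}$$

The bound for $R_t$ follows from $|\phi_t|\le C\rho_t$.

To treat $E_t$, put $\zeta_t=\phi_t-\mathcal P_{t+1}^*\phi_{t+1}$. Then $\|\zeta_j\|_2\le C$, and $\zeta_t=0$ for $t>j$. For the first choice of $\phi$, also $\zeta_t=0$ for $t<j$. For the second choice and $t<j$, write $\mathcal P_{t+1}(z,z')$ for the kernel. Then

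$$\zeta_t(z')=\int\rho_{t+1}(z)\,\mathcal P_{t+1}(z,z')\big(q_t^\sharp(z')-q_{t+1}^\sharp(z)\big)\,d\nu(z).$$

By Cauchy–Schwarz, $\rho_t\le C$ and (4.6),

$$\begin{aligned}\|\zeta_t\|_2^2&\le C\int\rho_{t+1}(z)\,\mathbb E\big[(v_t^\sharp(Y)-q_{t+1}^\sharp(z))^2\mid Z=z\big]\,d\nu(z)\\&=C\big\langle\rho_{t+1},\sigma_{v_t^\sharp}^2+(E_{t+1}+R_{t+1})^2\big\rangle\\&\le C\langle\rho_{t+1},\sigma_{t+1}^2\rangle+C/T.\end{aligned}$$

So $\sum_t\|\zeta_t\|_2^2\le C(S+1)$ for both choices.

Let $\lambda_{t,k}$ and $\Psi_t$ be the quantities of Section 3.3 at time $t$, for the test functions $(\phi_t,\dots,\phi_{t+\ell})$. From (3.10), $\lambda_{t,\ell}-\phi_{t+\ell}=-\Pi^\perp\phi_{t+\ell}$. For $k<\ell$,

$$\lambda_{t,k}-\phi_{t+k}=\Pi^\perp\mathcal P_{t+k+1}^*(\lambda_{t,k+1}-\phi_{t+k+1})-\Pi^\perp\zeta_{t+k}.$$

All these differences lie in the range of $\Pi^\perp$. Hence (3.6) gives

$$\|\lambda_{t,k}-\phi_{t+k}\|_2\le\sum_{i\ge0}4^{-i}\|\zeta_{t+k+i}\|_2+C4^{k-\ell}.$$

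For $k=0,1$, it follows that $\sum_t\|\lambda_{t,k}-\phi_{t+k}\|_2^2\le C(S+1)$. Since $\phi_t^2\le C\rho_t$, we also have

$$\int\phi_t^2\sigma_t^2+\int\phi_{t+1}^2\,\mathcal P_{t+1}\sigma_t^2\le C\langle\rho_t,\sigma_t^2\rangle.$$

Therefore $\sum_t\Psi_t\le C(S+1)$. Reindex the sum, apply Theorem 3.6 after dividing $\phi$ by a constant, and use Cauchy–Schwarz:

$$\Big|\sum_t\langle\phi_t,E_t\rangle\Big|=\Big|\sum_t\sum_{k=0}^\ell\langle\phi_{t+k},\hat H_{t,k}-H_{t,k}\rangle\Big|\le C\ell\eta\sum_t\sqrt{\Psi_t/T}\le C\ell\eta\sqrt{S+1}.$$

This proves (4.7).

*Step 4: the total variance is bounded.* By (4.6),

$$\sigma_{v_{t-1}^\sharp}^2\le P1_G+\mathcal P_t[(q_{t-1}^\sharp)^2]-(q_t^\sharp)^2+2q_t^\sharp(E_t+R_t).$$

Integrate against $\rho_t$ and sum. The two middle terms telescope to a nonpositive number. By (4.7), we obtain $S\le C+C\ell\eta(S+1)$. Since $\ell\eta$ is small, $S\le C$.

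Subtract the recursion for $Q_t^\pi$ from (4.6), and use (4.7) with $\phi=\rho$:

$$|\langle\rho_j,q_j^\sharp-Q_j^\pi\rangle|=\Big|\sum_t\langle\rho_t,E_t+R_t\rangle\Big|\le C\ell\eta.$$

The indicator $\rho_j$ was arbitrary, so the first assertion of (4.4) holds. The second follows from

$$\|c_j^\circ\|_\infty=\|\Pi q_j^\sharp\|_\infty\le\|\Pi Q_j^\pi\|_\infty+C\ell\eta\le C_\Pi.$$

This completes the induction.

Finally, (4.4), (4.5) and boundedness of the density give $\|P\hat v_{T-1}-Q_T^\pi\|_\infty\le C\ell\eta$. For $T=1$ this difference is zero. By (3.7), $\|\tilde q_T-P\hat v_{T-1}\|_\infty\le C\eta$. Thus $\|\hat V-V_T^\pi\|_\infty\le C\ell\eta\le\varepsilon$. ∎

**Remark 4.3.** For the running example, take $s=3$ as in [1]. The bound of [1] is at best $Tn^{-1/5}$. Up to logarithms, Theorem 4.1 gives $T^{5/8}n^{-3/8}$ for synthesis, and Theorem 4.2 gives $n^{-3/8}+\sqrt{T/n}$ for verification.

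## 5 Case Studies: Matching Lower Bounds

The case studies are analytical. Each family of systems forces one term of (1.1) or (1.2). We use the testing methods of Le Cam, Fano and Assouad [21, Chapter 2]. Assume $C_f\ge6$, $L>0$ and $\varepsilon\le c$.

Take $A=[0,\frac12)\times[0,1]^{d-1}$ and $G=D\setminus A$. Let $p_A$ and $p_G$ be smooth probability densities on $D$, bounded by $3$ and supported in $A$ and $G$ respectively. Choose $p_A=3$ on $[0,\frac14]^d$. Our systems have the form

$$p(y\mid z)=\varrho\,p_{\rm in}(y)+\chi(z)p_G(y),$$

and the remaining mass goes to a fixed point outside $D$. Unless stated otherwise, $p_{\rm in}=p_A$.

Tile $[0,\frac14]^d$ by $N=(4h)^{-d}$ cubes of side $h$. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\|\varphi\|_\infty=1$, and let $\varphi_j$ be its copy of the same height on cube $j$. For $\theta\in[-1,1]^N$, put $g_\theta=\sum_j\theta_j\varphi_j$. Then $[g_\theta]_s\le Ch^{-s}$ and $g_\theta(0)=0$.

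**Example 5.1 (One step).** Take $\varrho=0$ and $\chi=\frac12+3\varepsilon\varphi_j$, for $j=1,\dots,N$. Assumption 1 holds for a suitable $h\asymp\varepsilon^{1/s}$. The value functions are $3\varepsilon$ apart. Each data law has Kullback–Leibler divergence at most $Cnh^d\varepsilon^2$ from the law with $\chi=\frac12$. By Fano's inequality, both tasks need

$$n\ge c\,\varepsilon^{-2-d/s}\log(1/\varepsilon).$$

In the remaining examples, $T\ge2$ and

$$\varrho=1-\frac1{2T},\qquad\chi=\frac{1+\eta u}{4T},\qquad|u|\le1.$$

Here $\eta=C\varepsilon\le\frac12$, with a large constant $C$. Choose $h\asymp(\eta/T)^{1/s}$ so that Assumption 1 holds. While the system stays in $A$, its successive states are i.i.d. with density $p_{\rm in}$. Hence

$$V_T^\pi(0)=\chi(0,\pi_T(0))+\frac1{4T}\sum_{t=1}^{T-1}\varrho^t\Big(1+\eta\int_Dp_{\rm in}(y)\,u(y,\pi_{T-t}(y))\,dy\Big).\tag{5.1}$$

The total weight $(4T)^{-1}\sum_{t=1}^{T-1}\varrho^t$ is at least $1/16$.

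**Example 5.2 (A rare exit).** Take $u\equiv1$ or $u\equiv-1$. By (5.1), the two values differ by at least $\eta/8>2\varepsilon$. The divergence between the data laws is at most $Cn\eta^2/T$. Hence $n_{\rm ver}\ge cT\varepsilon^{-2}$.

**Example 5.3 (A hidden best action).** Let $|U|\ge2$ and $\varphi\ge0$. Take a surjection $\varsigma:U\to\{\pm1\}$, and put $u(x,a)=\varsigma(a)g_\theta(x)$. Draw $\theta$ uniformly from $\{\pm1\}^N$. By (5.1), a policy determines numbers $b_j\in[-1,1]$ such that

$$V_T^*(0)-V_T^\pi(0)\ge c\eta\,\mathsf R,\qquad\mathsf R=\frac1{2N}\sum_j(1-\theta_jb_j)\in[0,1].$$

Flipping one sign changes the data law by divergence at most $Cnh^d\eta^2/T$. If $n\le cM_s$, each such total variation distance is therefore at most $0.1$. For any data-dependent policy, this gives $\mathbb E[\theta_jb_j]\le0.1$ and $\mathbb E\mathsf R\ge0.45$.

It follows that $\Pr(\mathsf R>0.2)>1/4$. On this event the policy loses more than $\varepsilon$. Hence $n_{\rm syn}\ge cM_s$.

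**Example 5.4 (A hidden correlation between entry and exit).** Let $\int\varphi=0$, and again draw $\theta$ uniformly from $\{\pm1\}^N$. Take $p_{\rm in}=p_A(1+g_\theta)$, and compare the hypotheses $u=g_\theta$ and $u=-g_\theta$. We have

$$\int_Dp_{\rm in}u=\pm3\int_Dg_\theta^2,$$

whose absolute value is a positive constant independent of $\theta$ and $h$. By (5.1), a verifier must distinguish the two hypotheses.

Draw a Poisson number of samples with mean $30n$. This lowers the success probability by less than $0.05$. For cube $j$, call a sample an *entry* if $Y$ lies in the cube. Call it an *exit* if its initial state lies in the cube and $Y\notin A$. These $2N$ Poisson processes are independent given $\theta$. The law of all other samples does not depend on $\theta$ or on the hypothesis.

For one cube, write the two possible laws of the entries as $(1\pm a)\,d\mathsf P$. Write those of the exits as $(1\pm b)\,d\mathsf Q$. Here $\mathsf P$ and $\mathsf Q$ are the averages of the respective pairs, and $|a|,|b|\le1$.

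The squared Hellinger distance between two Poisson processes is at most that between their intensities. Also,

$$x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2\qquad(|x|\le1).$$

These two facts give

$$\int a^2\,d\mathsf P\le Cnh^d,\qquad\int b^2\,d\mathsf Q\le Cnh^d\eta^2/T.$$

After averaging over $\theta_j$, the joint laws under the two hypotheses are $(1\pm ab)\,d\mathsf P\,d\mathsf Q$. Their squared Hellinger distance is at most $Cn^2h^{2d}\eta^2/T$. Squared Hellinger distance is subadditive over independent cubes, so the total is at most

$$Cn^2h^d\eta^2/T\le Cn^2/M_s.$$

A successful test requires this quantity to be bounded below. Hence $n_{\rm ver}\ge c\sqrt{M_s}$.

For $T=1$, Example 5.1 already dominates the other three bounds. We have proved the following.

**Theorem 5.5.** Let $s>0$, $L>0$, $C_f\ge6$, $T\ge1$ and $\varepsilon\le c$. Then

$$n_{\rm ver}\ge c\big(\varepsilon^{-2-d/s}\log(1/\varepsilon)+T\varepsilon^{-2}+\sqrt{M_s}\big).$$

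If $|U|\ge2$, then also

$$n_{\rm syn}\ge c\big(M_s+\varepsilon^{-2-d/s}\log(1/\varepsilon)\big).$$

**Corollary 5.6.** Under the same conditions, (1.1) holds for all $s$ and $d$, and (1.2) holds whenever $s\le2$ or $d\le2$.

*Proof.* Combine Theorems 4.1, 4.2 and 5.5. If $s>2$ and $d\le2$, use $\sqrt{M_2}\le T\varepsilon^{-2}$. ∎

**Remark 5.7.** Take $s=3$ and a large enough constant in the choice of $h$. Then Examples 5.1–5.3 satisfy all of [1, Assumption 1], provided its bounds on $p$ and $\partial_y^2p$ exceed an absolute constant. So (1.1) is sharp within the class of [1], and so is (1.2) for $d\le2$. Example 5.4 oscillates in $y$ and lies outside that narrower class.

The theorem of [1] concerns only the satisfaction probability. Appendix B shows that estimating the optimal probability alone already costs $M_s$ samples, up to logarithms.

## 6 Conclusions

We replaced the asymptotic closeness guarantee of [1] by finite-sample guarantees under weaker assumptions. The synthesis bound is optimal up to constants. The verification bound is optimal up to logarithms when $s\le2$ or $d\le2$, and it contains an unavoidable term equal to the square root of the long-horizon synthesis cost.

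These results concern sample size. Algorithm 1 searches a net of exponential size, and we do not claim that the IMDP construction of [1] attains our rates. Efficient algorithms, the verification rate for $s>2$ and $d\ge3$, and the effect of smoothness in the successor state on that rate remain open.

## Appendix A Supplementary of Section 3

*Proof of Lemma 3.1.* Part 1 follows by rescaling a fixed polynomial basis.

For part 2, write $\Pi_h=\Pi^{(1)}\cdots\Pi^{(d)}$, where $\Pi^{(i)}$ acts in coordinate $i$. Then

$$\mathrm{Id}-\Pi_h=\sum_i\Pi^{(1)}\cdots\Pi^{(i-1)}(\mathrm{Id}-\Pi^{(i)}).$$

Each factor is bounded in supremum norm. The one-dimensional Taylor formula gives $\|(\mathrm{Id}-\Pi^{(i)})g\|_\infty\le Ch^s[g]_s$.

Part 3 is the Kolmogorov–Tikhomirov entropy bound. Choose $j_*$ with $2^{-j_*s}$ comparable to a small multiple of $b$. Expand $\Pi_{2^{-j_*}}Pv$ into differences of successive projections. Level $j$ has $O(2^{jd})$ local polynomial coefficients, each of size $O(2^{-js})$. Round them to precision $cb\,2^{j-j_*}$, which takes $O(j_*-j+1)$ bits each. The total error is at most $b$, and the total number of bits is $O(2^{j_*d})$. Finally, clip the functions to $[0,1]$ and add the zero function. ∎

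*Proof of Lemma 3.2.* By Chernoff's inequality, a cell contains at least $mh^d/(2|U|)$ samples, except with probability $e^{-\Lambda}$. Condition on their number.

The basis functions are bounded by $C$. By Bernstein's inequality, the empirical means of $v(Y)-\mu_I$ and $e_j(Z)(v(Y)-\mu_I)$ are within $C(\sigma_I\sqrt\gamma+\gamma)$ of their expectations, except with probability $Ce^{-\Lambda}$. Replacing $\mu_I$ by $\hat\mu_I$ in the covariances adds an error of the same order. This bounds $\hat Pv-\Pi_hPv$, and Lemma 3.1 bounds $\Pi_hPv-Pv$.

The variable $(v(Y)-\mu_I)^2$ is bounded by $4$ and has variance at most $4\sigma_I^2$. Its empirical mean is therefore within $C(\sigma_I\sqrt\gamma+\gamma)$ of $\sigma_I^2$. Subtracting $(\hat\mu_I-\mu_I)^2\le C\gamma$ gives the variance bound. A union bound over the cells completes the proof. ∎

## Appendix B Supplementary of Section 5

**Proposition B.1.** Let $L>0$, $C_f\ge6$, $|U|\ge2$, $T\ge2$ and $\varepsilon\log(eT/\varepsilon)\le c$. Estimating the single number $V_T^*(0)$ to accuracy $\varepsilon$, with probability $3/4$, requires

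$$n\ge cM_s/\log^{2+d/s}(eT/\varepsilon).$$

*Proof.* We use the moment-matching method of [22]. For each even $k\ge2$, there are two probability laws on $[-1,1]$ with equal moments up to order $k$, whose first absolute moments differ by at least $c/k$. This is [23, Lemma 1], combined with Bernstein's bound for polynomial approximation of $|x|$.

Take $k$ to be a large constant multiple of $\log(eT/\varepsilon)$, rounded to an even integer. Use the systems of Example 5.3 with $\eta=Ck\varepsilon$ and $h\asymp(\eta/T)^{1/s}$. Draw the $\theta_j$ independently from one of the two laws.

By (5.1), $V_T^*(0)$ is an affine function of $N^{-1}\sum_j|\theta_j|$, with slope at least $c\eta$. Since $N\asymp(T/\eta)^{d/s}$, the ratio $N/k^2$ exceeds any prescribed constant once $\varepsilon$ is small. By Chebyshev's inequality, the values under the two priors lie, each with probability at least $0.99$, in two intervals more than $2\varepsilon$ apart.

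Poissonize as in Example 5.4. Only the exits depend on $\theta$. For one cube, let $\mathsf L_x$ be their likelihood ratio for $\theta_j=x$ against $\theta_j=0$. The exponential formula for Poisson processes gives

$$\mathbb E_0[\mathsf L_x\mathsf L_{x'}]=e^{\gamma xx'},\qquad0\le\gamma\le Cnh^d\eta^2/T.$$

Suppose $\gamma\le1$. Expanding the exponential shows that the two mixed likelihood ratios have squared $L^2$ distance at most

$$4\sum_{i>k}\frac1{i!}\le\frac8{(k+1)!}.$$

The full data laws then have total variation distance at most $N\sqrt{2/(k+1)!}\le0.1$. This contradicts the existence of the estimator. Hence $n\ge cTh^{-d}\eta^{-2}$, which is the stated bound. ∎
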